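# A short proof of the classification of continuous null space bases

Claude

*Autonomous unpublished manuscript*

## Abstract

Byrd and Schnabel reported, from results in topology, the complete list of sizes for which $s$ independent vectors in the null space of $A^T$ can be chosen continuously over all real $n\times t$ matrices $A$ of full rank, where $1\le s\le n-t$. The list rests on two theorems of Adams, on vector fields on spheres and on maps of Hopf invariant one. This paper proves the whole classification without assuming either theorem. Three explicit formulas reduce every nonexistence case to one divisibility statement, which we prove by evaluating a single equivariant $K$-theory class at the origin. The main external input is real Bott periodicity in its Clifford module form. We also use one Adams operation and standard facts about bundles.

## 1. Introduction.

Methods for constrained optimization often work in the null space of $A^T$, where the $n\times t$ matrix $A$ holds the constraint gradients. Their analysis is easier if the vectors chosen in this null space depend continuously on $A$. Coleman and Sorensen (1984) showed that this can be arranged near any one matrix of full rank. Byrd and Schnabel (1986) took up the global problem:

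> **Question 1:** For which $n$, $t$ and $s$ can $s$ independent vectors in the null space of $A^T$ be given by one continuous function on all full rank $A\in R^{n\times t}$?

Their Theorem 2.1 gives the complete answer, which they assemble from Eckmann (1943), Adams (1962) and Whitehead (1963). They prove the cases with $n-t$ even, using the hairy ball theorem.

The shortest earlier route to the full answer that we know has two separate parts. The case $t=1$ is the vector field problem. Adams (1962) solved it by computing the real $K$-theory of stunted projective spaces together with its operations. A shorter version, based on the characteristic classes $\rho^k$ of Bott (1962), is due to Woodward (1973) and is presented by Karoubi (1978, Section V.2). It requires the groups $KO(RP^m)$, the $KO$ Thom isomorphism for spin bundles, and the construction and evaluation of $\rho^k$. The cases $t\ge2$ require in addition the Hopf invariant one theorem of Adams (1960). Its short proof, by Adams and Atiyah (1966), is a second argument, using two operations in the complex $K$-theory of a mapping cone.

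The proof given here shortens the first part and removes the second. We keep Adams's idea of applying the operation $\psi^3$. However, we do not divide by the antipodal map, so the origin remains available as a fixed point. There $\psi^3$ is the identity, and the obstruction is just the dimension of a Clifford module. No computation of $KO(RP^m)$, $K$-theory Thom isomorphism, class $\rho^k$ or spectral sequence is needed. In exchange we use the formal properties of bundles with an involution. The Hopf invariant argument is replaced by the elementary formula (2.4), which leads to the same obstruction.

In Section 2 we state the classification and derive it from one divisibility theorem. We also locate some of the discontinuities. Section 3 proves the divisibility theorem.

## 2. The sizes that admit a continuous null space basis.

Let $1\le t<n$ and $1\le s\le n-t$. We consider functions of the following kind.

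**Properties of a partial null space basis function.**

1. To each real $n\times t$ matrix $A$ of rank $t$, $z$ assigns a real $n\times s$ matrix $z(A)$.
2. The columns of $z(A)$ are linearly independent.
3. They are orthogonal to the columns of $A$.

Call $(n,t,s)$ *admissible* if some continuous $z$ has these properties.

**Theorem 2.1.** *Let $1\le t<n$ and $1\le s\le n-t$. The triple $(n,t,s)$ is admissible exactly in the following cases:*

- *$t=n-1$ and $s=1$;*
- *$(n,t,s)=(7,2,1)$ or $(8,3,1)$;*
- *$t=1$ and $s\le 2^b+8c-1$, where $n=(2a+1)2^b16^c$ with integers $a,c\ge0$ and $0\le b\le3$.*

This is Theorem 2.1 of Byrd and Schnabel. We have written out the case $t=n-1$ and included the value $b=0$, which is needed, for example, when $n=16$.

The numbers in the last case come from linear algebra. A *graded Clifford module with $k$ generators* is a finite dimensional real vector space $M=M^0\oplus M^1$ with operators $C_1,\dots,C_k$ that exchange the two summands, anticommute, and have square $-I$. For $k\ge1$, the possible dimensions of $M^0$ are exactly the multiples of $d_k$, where
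$$d_1,\dots,d_8=1,2,4,4,8,8,8,8,\qquad d_{k+8}=16\,d_k \tag{2.1}$$
(Atiyah, Bott and Shapiro (1964), Section 5). By (2.1), the condition for $t=1$ in Theorem 2.1 says that $d_{s+1}$ divides $n$.

If $d_k$ divides $n$, take a module with $\dim M^0=n$. Average an inner product so that the $C_i$ are orthogonal, and put $J_i=C_1^{-1}C_i$ on $M^0\cong R^n$. These are the Hurwitz–Radon matrices. They satisfy
$$J_1=I,\qquad \Big\|\sum_i p_iJ_ix\Big\|=\|p\|\,\|x\|\quad(p\in R^k,\ x\in R^n). \tag{2.2}$$

Now let $L$ be the canonical line bundle over $RP^{k-1}$. The bundle $nL\oplus R^j$ consists of the triples $(p,x,w)\in S^{k-1}\times R^n\times R^j$, with $(p,x,w)$ identified with $(-p,-x,w)$. Call a vector bundle *spherically trivial* if its unit sphere bundle is fiber homotopy equivalent to a product.

We use the criterion of Dold (1955): over a connected finite complex, a fiber preserving map of sphere bundles that has degree $\pm1$ on one fiber is a fiber homotopy equivalence. The only obstruction we need is the following, proved in Section 3.

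**Theorem 2.2.** *Let $k,n\ge1$ and $j\ge0$. If $nL\oplus R^j$ is spherically trivial over $RP^{k-1}$, then $d_k$ divides $n$.*

A continuous $z$ produces such trivializations in three ways.

**Theorem 2.3.** *Suppose $(n,t,s)$ is admissible.*

*(a) If $t=1$, then $d_{s+1}$ divides $n$.*

*(b) If $t=2$, then $d_{n+1}$ divides $n+1$.*

*(c) If $m=n-t-1$ is positive, then $d_{t+1}$ divides $m$.*

**Proof.** (a) For $p\in S^s$ and $x\in S^{n-1}$, let $f(p,x)$ be the unit vector in the direction of $[\,x\ \ z(x)\,]\,p$. It is odd in $p$, and equals $x$ when $p=(1,0,\dots,0)^T$. So $(\pm p,x)\mapsto(p,f(p,x))$ maps $RP^s\times S^{n-1}$ to the sphere bundle of $nL$ and is the identity on one fiber. Apply Dold's criterion and Theorem 2.2.

In (b) and (c) we keep only the first column of $z$, scaled to unit length.

(b) For independent $u,v\in R^n$ put
$$u\times v=\big(\|u\|^2\|v\|^2-(u^Tv)^2\big)^{1/2}\,z\big([\,u/\|u\|\ \ \ v/\|v\|\,]\big),$$
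and put $u\times v=0$ otherwise. Let $N=n+1$, and define a continuous product on $R^N=R\oplus R^n$ by
$$(\alpha,u)(\beta,v)=(\alpha\beta-u^Tv,\ \alpha v+\beta u+u\times v). \tag{2.3}$$
The vector $e=(1,0)$ is a two-sided identity, positive scalars can be taken out of either factor, and $(y\pm e)x=yx\pm x$. Since $u\times v$ is orthogonal to $u$ and $v$, expanding gives $\|yx\|=\|y\|\,\|x\|$.

For $p\in S^{N-1}$ and $x,y\in R^N$ define
$$\gamma_p=(y+p)x-p,\qquad F_p(x,y)=(\gamma_p-\gamma_{-p},\ \gamma_p+\gamma_{-p}). \tag{2.4}$$

The zeros of $F_p$ are bounded uniformly in $p$. Indeed, at a zero we have $(y\pm p)x=\pm p$. Hence $\|x\|(y+p)$ and $\|x\|(y-p)$ are unit vectors at distance $2\|x\|$, and their products with $x/\|x\|$ are at distance $2$. By uniform continuity of the product on pairs of unit vectors, $\delta\le\|x\|\le1$ for a fixed $\delta>0$. Then $\|y\|\le1+1/\delta$.

The first component of $F_p$ is odd in $p$ and the second is even. So if $\Sigma$ is a large sphere about the origin of $R^{2N}$, the maps $F_p/\|F_p\|$ give a map from $RP^{N-1}\times\Sigma$ to the sphere bundle of $NL\oplus R^N$.

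At $p=e$ we have $F_e(x,y)=2(x-e,\,yx)$. Throughout the straight line homotopy to $2(x-e,\,y)$, the only zero is $(e,0)$. The degree on this fiber is therefore $\pm1$, and Theorem 2.2 shows that $d_N$ divides $N$.

(c) Choose an orthonormal basis $e_1,\dots,e_n$ with $e_{t+1}=z(E)$, where $E=[\,e_1\cdots e_t\,]$. For $v\ne0$ let $H_v=I-2vv^T/v^Tv$ be the Householder reflection, and put
$$g(v)=H_v\,z(H_vE). \tag{2.5}$$
This depends only on the line through $v$. It lies in the unit sphere $S^m$ of the null space of $E^T$.

In the chosen basis write $v=(p,x)\in R^{t+1}\times R^m$. For $x\neq0$ we have $g(0,x)=e_{t+1}$. Hence $g(p,x)\to e_{t+1}$ as $\|x\|\to\infty$, uniformly for $p\in S^t$. So $g$ extends to $S^t\times(R^m\cup\{\infty\})$, with $g(-p,-x)=g(p,x)$. By stereographic projection, it is a map from the sphere bundle of $mL\oplus R$ over $RP^t$ to $S^m$. On the fiber $p=e_{t+1}$ we have $H_vE=E$, so
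$$g(e_{t+1},x)=\frac{(\|x\|^2-1)e_{t+1}-2x}{\|x\|^2+1}.$$
This is a homeomorphism of $R^m\cup\{\infty\}$ onto $S^m$, and Theorem 2.2 applies again. ∎

The construction in (a) is standard, as is the use of reflections to map projective spaces into spaces of frames; see James (1976). The product (2.3) goes back to Eckmann (1943). That Hopf invariants and vector fields are related is also classical (James (1957)), but we have not seen the direct reduction (2.4) elsewhere.

**Proof of Theorem 2.1.** For $t\ge2$,
$$(n,t,s)\text{ admissible}\ \Longrightarrow\ (n-1,t-1,s)\text{ admissible}. \tag{2.6}$$
To see this, apply $z$ to the block matrix $\mathrm{diag}(A,1)$ and delete the last row of the result, which is zero.

*Necessity.* The case $t=1$ is Theorem 2.3(a). Let $t\ge2$ and $m=n-t-1$. If $m=0$, then $t=n-1$ and $s=1$, so suppose $m>0$.

By (2.6), $(m+3,2,s)$ is admissible, so $d_{m+4}$ divides $m+4$ by (b). By (2.1), $d_N>N$ unless $N=1,2,4$ or $8$. Hence $m=4$. By (c), $d_{t+1}$ divides $4$, so $t\le3$ and $(n,t)$ is $(7,2)$ or $(8,3)$. Finally $(6,1,s)$ is admissible by (2.6). By (a), $d_{s+1}$ divides $6$, so $s=1$.

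*Sufficiency.* The constructions are classical. For $t=n-1$, define $z(A)$ by $z(A)^Tx=\det[\,A\ \ x\,]$ for all $x$. For $t=1$ with $d_{s+1}$ dividing $n$, take $z(x)=[\,J_2x\cdots J_{s+1}x\,]$. By (2.2), these columns and $x$ are nonzero and mutually orthogonal.

For $(8,3,1)$, apply Gram–Schmidt to the columns of $A$ to get orthonormal octonions $u,v,w$. Put $y=\bar vw$, so that $vy=w$, and let $z$ be the unit vector $uy$. Multiplication by a unit octonion is an isometry, so
$$\langle z,u\rangle=\langle y,1\rangle=\langle w,v\rangle=0,\qquad \langle z,w\rangle=\langle uy,vy\rangle=\langle u,v\rangle=0.$$
Polarizing the norm identity gives $\langle uy,v\rangle+\langle u,vy\rangle=2\langle u,v\rangle\langle y,1\rangle=0$. Thus $\langle z,v\rangle=-\langle u,w\rangle=0$. The case $(7,2,1)$ follows from (2.6). ∎

When $n-t$ is even, Byrd and Schnabel also locate discontinuities, in their Theorem 2.2. Their argument gives the following statement when Theorem 2.3(a) replaces the hairy ball theorem. It includes their case, since $d_{s+1}$ is even.

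**Theorem 2.4.** *Let $z$ have Properties 1–3, and suppose $d_{s+1}$ does not divide $n-t+1$. Let $\bar A\in R^{n\times t}$ have singular values $\sigma_1\ge\dots\ge\sigma_t>0$, and put $\sigma_0=\infty$. For each $\alpha>0$, $z$ is discontinuous at some $A$ with $\|A-\bar A\|_2\le\sigma_t+\alpha$ and smallest singular value $\min\{\sigma_{t-1},\alpha\}$.*

**Proof.** Let $\bar A=\sum\sigma_iu_iv_i^T$ be a singular value decomposition, and let $W$ be the orthogonal complement of $u_1,\dots,u_{t-1}$. For each unit vector $u\in W$, the matrix $A(u)=\bar A+(\alpha u-\sigma_tu_t)v_t^T$ has the two stated properties, and the columns of $z(A(u))$ lie in $W$ and are orthogonal to $u$. If $z$ were continuous at every $A(u)$, then $x\mapsto z(A(x/\|x\|))$ would make $(n-t+1,1,s)$ admissible. This contradicts Theorem 2.3(a). ∎

## 3. The proof of the divisibility theorem.

Let $X$ be a locally compact space with an involution. Write $K(X)$ for the compactly supported $K$-group of real vector bundles with a compatible involution. Forgetting the involution gives the *underlying class* in $KO(X)$. We use four standard facts. The first three are formal, and the proofs in Segal (1968) apply equally to real bundles.

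**Properties of $K$.**

(i) $K$ is contravariant for proper equivariant maps and invariant under proper equivariant homotopy. For closed invariant $Y\subset X$ there is a natural exact sequence $K(X\setminus Y)\to K(X)\to K(Y)$. Its first arrow is extension by zero.

(ii) If $X$ is the disjoint union of an open set $U$ and its image under the involution, restriction gives $K(X)\cong KO(U)$.

(iii) An equivariant map of bundles that is invertible outside a compact set defines a class. The class is unchanged by homotopies that stay invertible outside a fixed compact set. It is the extension by zero of its restriction to any invariant open neighborhood of the singular set. In particular, disjoint closed invariant pieces of that set contribute additively.

(iv) The Adams operation $\psi=\psi^3$, given on bundles by $E^{\otimes3}-3E\otimes\Lambda^2E+3\Lambda^3E$, is additive and natural. It cubes line bundles, so it is the identity on $K(\text{point})$. On $KO(R^{8r})\cong\mathbb Z$ it is multiplication by $3^{4r}=81^r$. (This value is a direct consequence of Bott periodicity; see Adams (1962), Corollary 5.2.)

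Let $V^m$ denote $R^m$ with the involution $v\mapsto-v$. Let $\mathcal M_m$ be the Grothendieck group of graded Clifford modules with $m$ generators. Give a module $M$ the involution $+1$ on $M^0$ and $-1$ on $M^1$. Then
$$C(v)=\sum_i v_iC_i:\ M^0\to M^1$$
is equivariant over $V^m$ and invertible for $v\ne0$. It defines a class $[M]\in K(V^m)$.

Bott periodicity, in the form given by Atiyah, Bott and Shapiro (1964, Theorem 11.5), concerns only the underlying classes. It says that
$$\mathcal M_{m+1}\longrightarrow\mathcal M_m\longrightarrow KO(R^m)\longrightarrow0 \tag{3.1}$$
is exact for $m\ge0$, where the first arrow drops the last generator.

We need two consequences of (3.1). Both also follow from a general theorem of Karoubi on equivariant $K$-theory (see Karoubi (2002), Theorem 1.3), and Crabb (1980) develops the use of involutions in this subject. Here we prove each directly, by removing a hyperplane and using (ii).

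**Lemma 3.1.** *Every class in $K(V^m)$ equals $[M]$ for some $M\in\mathcal M_m$.*

**Proof.** For $m=0$ this is the splitting of an involution into eigenspaces. Assume it for $m$, and let $\xi\in K(V^{m+1})$ restrict to $[M]$ on $V^m$. The underlying class of $[M]$ is zero, because the inclusion $S^m\subset S^{m+1}$ of one-point compactifications is null homotopic. By (3.1), $M$ is the restriction of some $M'\in\mathcal M_{m+1}$. After subtracting $[M']$, we may assume that $\xi$ vanishes on $V^m$.

Write points of $V^{m+1}$ as $(v,\tau)$. By (i) and (ii), $\xi$ comes from $K(\{\tau\ne0\})\cong KO(\{\tau>0\})$. By (3.1), this group is generated by the classes of the maps $C(v,\log\tau)$ belonging to modules $P$ with $m+1$ generators. We may replace $\log\tau$ by $\tau^3-\tau$, which has the same sign.

Now $C(v,\tau^3-\tau)$ is equivariant on all of $V^{m+1}$. Its class there is $[P]$, by the straight line homotopy from $\tau^3-\tau$ to $\tau$. It is singular only at the origin and at the pair $(0,\pm1)$. Near the origin $\tau^3-\tau$ has the sign of $-\tau$, so the origin contributes $[\bar P]$, where $\bar P$ is $P$ with $C_{m+1}$ negated. The pair therefore contributes $[P]-[\bar P]$. Thus every generator extends by zero to a class of the required form. ∎

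**Lemma 3.2.** *For $k,n\ge0$, restriction followed by pullback along the projection gives an exact sequence*
$$K(V^{k+n})\longrightarrow K(V^n)\longrightarrow K(S^{k-1}\times V^n)\longrightarrow0,$$
*where $S^{k-1}$ has the antipodal involution.*

**Proof.** Let $D$ and $B$ be the closed and open unit balls of $V^k$. Then $K(V^n)\cong K(D\times V^n)$ and $B\times V^n\cong V^{k+n}$. So (i) gives exactness in the middle.

We prove surjectivity by induction on $k$. For $k=0$ the sphere is empty. Assume it for $k$, and let $\pi:S^k\times V^n\to D\times V^n$ drop the last coordinate of $S^k$. Since $D$ contracts equivariantly, it suffices to show that $\pi^*$ is onto.

Let $\xi\in K(S^k\times V^n)$. By induction we may subtract a class in the image of $\pi^*$ so that $\xi$ vanishes on $S^{k-1}\times V^n$. Then $\xi$ comes from the complement, which is two copies of $B\times R^n$ exchanged by the involution. By (ii), pullback by $\pi$ to this complement is the forgetful map $K(B\times V^n)\to KO(B\times R^n)$. This is onto by (3.1). By naturality in (i), $\xi$ is in the image of $\pi^*$. ∎

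**Proof of Theorem 2.2.** Adding a trivial summand preserves spherical triviality, so we may take $j$ to be a positive multiple of $d_k$. Then $jL$ is trivial, by the map $(p,x)\mapsto\sum p_iJ_ix$ of (2.2). Replacing $n$ by $n+j$, we may assume that $nL$ itself is spherically trivial.

First suppose that the largest power of two dividing $n$ is $q=1$, $2$ or $4$. Stiefel–Whitney classes are fiber homotopy invariants, by Thom's formula $Sq^iU=w_iU$ (Milnor and Stasheff (1974), Section 8). Hence $(1+w)^n=1$ in $H^*(RP^{k-1};\mathbb F_2)=\mathbb F_2[w]/(w^k)$. Since $\binom nq$ is odd, $k\le q$. So $d_k$ divides $d_q=q$, and hence $n$.

Now let $n=8r$. By (2.1), $d_n=16^r/2$, so
$$d_{n+1}=2d_n,\qquad d_{n+k}=2d_nd_k. \tag{3.2}$$
Extending the trivialization radially gives a proper map $g:S^{k-1}\times V^n\to R^n$ with $g(-p,-x)=g(p,x)$, such that each $g(p,\cdot)$ has degree $\pm1$. Let $\beta$ generate $KO(R^n)$, and give it the trivial involution.

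By Lemma 3.2, $g^*\beta$ is the image of some $\xi\in K(V^n)$. Restricting to one fiber $\{p\}\times R^n$ shows that the underlying class of $\xi$ is $\pm\beta$. Since $\psi\beta=81^r\beta$, Lemma 3.2 also shows that
$$81^r\xi-\psi\xi\quad\text{is the restriction of a class in }K(V^{k+n}). \tag{3.3}$$

We evaluate (3.3) at the origin. A class in $K(V^m)$ restricts there to a virtual vector space with an involution. Let $\chi$ be the dimension of its $+1$ eigenspace. Then $\chi[M]=\dim M^0$, so by Lemma 3.1 every value of $\chi$ on $K(V^m)$ is divisible by $d_m$. Also $\chi(\psi\xi)=\chi(\xi)$, by (iv). Hence (3.2) and (3.3) give
$$2d_k\ \text{ divides }\ (81^r-1)\,\frac{\chi(\xi)}{d_n}. \tag{3.4}$$

The integer $\chi(\xi)/d_n$ is odd. Indeed, $M\mapsto(\dim M^0)/d_n \bmod 2$ is a nonzero homomorphism on $\mathcal M_n$. It vanishes on the image of $\mathcal M_{n+1}$, because $d_{n+1}=2d_n$. By (3.1) it induces the nonzero homomorphism from $KO(R^n)=\mathbb Z\beta$ to $\mathbb Z/2$. Now $\xi=[M]$ for some $M$ by Lemma 3.1, and its underlying class is $\pm\beta$, so the value on $M$ is $1$.

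Finally, $81^r-1$ and $16r=2n$ contain the same power of two. For odd $r$ this holds because $(81^r-1)/80$ is a sum of $r$ odd terms. Doubling $r$ multiplies $81^r-1$ by $81^r+1$, which is $2$ modulo $4$. Since $d_k$ is a power of two, (3.4) shows that $2d_k$ divides $2n$. ∎
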